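# Weak-Field Minimax Games, Spin Glasses and the Resolvent of the Coupling Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Varga's game a minimizer sees the Gaussian couplings $J$ of a Sherrington–Kirkpatrick spin glass and chooses the signs of a field of strength $g$. A maximizer then chooses the spins. Let the minimizer play optimally and the maximizer play at any temperature below the critical one, zero included. We prove that, as $N\to\infty$ and then $g\to0$, the outcome exceeds its zero-field value by $\kappa g^2/2+o(g^2)$. The constant $\kappa$ is the limiting minimum per site of the quadratic form $(z-J)^{-1}$ on the hypercube, as $z$ descends to the spectral edge. It does not depend on the temperature, and $0.3125\le\kappa\le0.3423$.

## 1. Introduction

Spin glass theory describes the typical optimum of many random problems. Much less is known when two players optimize the same function in opposite directions. Varga [1] proposed the game

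$$\frac1N\ \min_{h\in\{\pm1\}^N}\ \max_{s\in\{\pm1\}^N}\Big(\sum_{i<j}J_{ij}s_is_j+g\sum_i h_is_i\Big)$$

and studied it with the negative replicas of Dotsenko, Franz and Mézard [2]. (Other games are treated by physical methods in [3, 4].) He observed that its outcome lies between the maximal energies in zero field and in a uniform field. His replica symmetric solution violates the lower bound at small $g$.

We ask how much of the magnetic susceptibility an adversary can remove, and which field does this. A field independent of the couplings gains $g^2/2$ to leading order throughout the spin glass phase. We show that the adversary lowers this to $\kappa g^2/2$, where

$$\kappa=\lim_{z\downarrow2}\ \lim_{N\to\infty}\ \frac1N\min_{h\in\{\pm1\}^N}h^{T}(z-J)^{-1}h .$$

Thus at weak field the two-move game reduces to a single optimization problem, the same at every subcritical temperature. The statement covers both the upper and the lower limit of the outcome as $N\to\infty$. The existence of the inner limit in $\kappa$ is taken from [5], and our proofs do not depend on it.

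The resolvent is familiar from the physics of staggered magnetizations [6]. The closest rigorous results we know concern the zero-field covariance matrix above the critical temperature [7, 8]. Here we are below that temperature, and the field is optimized over $2^N$ choices after the couplings are seen.

We rely on the generalized TAP functional of Chen, Panchenko and Subag [9], and on the full replica symmetry breaking theorems of Lopatto [10] and H.-B. Chen [11]. The main step is a strategy for the minimizer, who adds a little noise to $J$ and optimizes against the noisy resolvent. Its analysis combines three earlier ideas: Chatterjee's perturbed copies of the disorder [12], Subag's concentration for many orthogonal replicas [13], and the use of Ramsey's theorem to equalize overlaps [14].

Sec. 2 recalls the Parisi and TAP functionals and expands the latter at the origin. Sec. 3 solves the weak-field game. In Sec. 4 we bound $\kappa$, and we find a closed formula for a minimizer at sufficiently high temperature on the scale $g^2$.

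## 2. The Parisi and TAP functionals

Write $x\cdot y=N^{-1}\sum_i x_iy_i$, $|x|^2=x\cdot x$ and $\Sigma=\{\pm1\}^N$. The matrix $J$ is GOE, with entries of variance $(1+\delta_{ij})/N$, so that $\|J\|\to2$. Put $H(x)=\frac12x\cdot Jx$. For a function on a finite set let

$$\mathcal S^\beta_{X}f=\frac1{\beta N}\log\sum_{x\in X}e^{\beta Nf(x)},\qquad \mathcal S^\infty_Xf=\max_Xf .$$

We fix $1<\beta\le\infty$ and drop the superscript. The maximizer's payoff in a field $y$ is

$$F(J,y)=\mathcal S_{s\in\Sigma}\,[H(s)+y\cdot s].$$

It is even and convex in $y$, so $F(J,y)\ge F(J,0)$.

"W.h.p." means with probability tending to one as $N\to\infty$. We use two forms of Gaussian concentration. If $f$ is Gaussian with variances at most $\sigma^2$, then $\mathcal Sf$ is subgaussian with variance proxy $\sigma^2$. A function of $J$ that is $L$-Lipschitz in the Hilbert–Schmidt norm has variance proxy $2L^2/N$.

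Let $\gamma$ be a nonnegative, nondecreasing, right-continuous step function on $[0,1)$, with finitely many steps and $\gamma\le\beta$. Let $\Phi=\Phi_\gamma$ solve

$$\Phi_t+\tfrac12\big(\Phi_{xx}+\gamma\,\Phi_x^2\big)=0,\qquad \Phi(1,x)=\beta^{-1}\log2\cosh\beta x, \tag{1}$$

with $\Phi(1,x)=|x|$ if $\beta=\infty$. The solution is even, convex and 1-Lipschitz in $x$. For $m\in[-1,1]^N$ and $q=|m|^2$ define

$$T(m,\gamma)=\frac1N\sum_i\inf_x\big[\Phi(q,x)-m_ix\big]-\frac12\int_q^1t\gamma(t)\,dt,\qquad T(m)=\inf_\gamma T(m,\gamma).$$

The Parisi functional is $\mathcal P(\gamma)=T(0,\gamma)$. By $L^1$ continuity, restricting to step functions does not change these infima. We use four known results.

**(A)** $F(J,0)$ converges in probability and in mean to $P=\inf_\gamma\mathcal P(\gamma)$ [15, 16].

**(B)** Let $B_n(m,\delta)$ be the set of $(s^1,\dots,s^n)\in\Sigma^n$ such that $|s^a\cdot m-q|<\delta$ and $|s^a\cdot s^{a'}-q|<\delta$ for all $a\ne a'$. Given $\eta>0$, take $\delta$ small enough and $n$ large enough. Then w.h.p., for all $m\in[-1,1]^N$,

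$$\Big|\frac1n\,\mathcal S_{B_n(m,\delta)}\sum_a\big[H(s^a)-H(m)\big]-T(m)\Big|<\eta$$

[9, Theorems 1 and 8].

**(C)** There is $q_0\in(0,1/4]$ such that, for every $q\le q_0$,

$$\max_{m\in[-1,1]^N,\ |m|^2=q}\,[H(m)+T(m)]\to P\quad\text{in probability}.$$

This holds for $q$ in the support of the Parisi measure [9, Theorems 2 and 9]. That support is a nondegenerate interval starting at $0$, by [10] for $1<\beta<\infty$ and by [11, Theorem 1.3] for $\beta=\infty$.

**(D)** Let $J^1,J^2$ be jointly Gaussian GOE matrices with correlation in $(0,1)$, and let $\rho>0$. There is $c>0$ such that w.h.p.

$$\mathcal S_{|s\cdot s'|>\rho}\,[H^1(s)+H^2(s')]\le F(J^1,0)+F(J^2,0)-c .$$

This is disorder chaos. It follows from [17, Theorem 9] and Markov's inequality for finite $\beta$, and it is [18, Eq. (4)] for $\beta=\infty$.

Put $\chi(t)=\Phi_{xx}(t,0)$, and call $\gamma$ *tame* if $\gamma(1/2)\le32$. The constants in the next two lemmas depend only on $\beta$.

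**Lemma 1.** *Let $q\le1/4$.*

1. *For every $\gamma$ we have $\Phi(q,x)\le\Phi(q,0)+\frac12\chi(q)x^2$ and $\chi(q)\ge1/4$.*
2. *If $\gamma$ is not tame and $|m|^2=q$, then $T(m,\gamma)>2>P$.*
3. *If $\gamma$ is tame, then $|\Phi_{xxx}(q,\cdot)|\le C$, $\chi(q)=\chi(0)+O(q)$, and*
$$\Phi(q,0)-\frac12\int_q^1t\gamma\,dt=\mathcal P(\gamma)-\frac12\chi(0)q+O(q^2).\tag{2}$$

*Proof.* Suppose first that $\beta<\infty$. The function $v=\Phi_{xxx}$ solves

$$v_t+\tfrac12v_{xx}+\gamma\Phi_xv_x+3\gamma\Phi_{xx}v=0,$$

whose coefficients are bounded. It vanishes at $x=0$, and $v(1,x)\le0$ for $x\ge0$. By the maximum principle, $\Phi_x$ is concave on $[0,\infty)$. Smoothing $|x|$ extends this known fact to $\beta=\infty$ (compare [11, Lemma 3.4]). It gives the quadratic bound in part 1.

The function $\hat\Phi=\Phi-\frac12\int_t^1\gamma$ solves $\hat\Phi_t+\frac12\hat\Phi_{xx}=\frac\gamma2(1-\hat\Phi_x^2)\ge0$. Comparison with the solutions $\pm x$ and with the heat equation gives

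$$|x|\le\hat\Phi(t,x)<|x|+2 .$$

Hence $8\chi(q)\ge\Phi(q,4)-\Phi(q,0)\ge2$. The same bounds give $P\le\mathcal P(0)<2$ and

$$T(m,\gamma)\ge\frac12\int_q^1(1-t)\gamma\,dt\ge\frac{\gamma(1/2)}{16}.$$

This proves parts 1 and 2.

For tame $\gamma$, the function $\Phi_x$ is bounded by $1$ and solves a viscous Burgers equation whose coefficient is at most $32$ on $[0,1/2]$. Interior regularity bounds its first three $x$-derivatives on $[0,1/4]\times\mathbb R$, uniformly in $\gamma$ (see [18, Proposition 2(ii)]). By (1), $\chi$ is then uniformly Lipschitz on $[0,1/4]$. Integrating $\Phi_t(t,0)=-\chi(t)/2$ gives (2). ∎

**Lemma 2.** *There are $c,C>0$ such that*

$$T(m)\ge P-(1+C\|m\|_\infty)\,|m|^2\qquad\text{whenever }\|m\|_\infty\le c. \tag{3}$$

*Moreover, for each $\eta>0$ there is a tame $\gamma$ with $\mathcal P(\gamma)\le P+\eta$ and $|\chi(0)-1|\le\eta$.*

*Proof.* Set

$$\tau_\gamma(q)=\Phi(q,0)-\frac12\int_q^1t\gamma\,dt-\frac q{2\chi(q)} .$$

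Lemma 1 gives $T(m)\le\tau_\gamma(|m|^2)$ for $|m|^2\le1/4$. Since $H(m)\le\frac12\|J\|\,|m|^2$, fact (C) implies

$$\tau_\gamma(q)\ge P-q\qquad\text{for all }\gamma\text{ and all }q\le q_0. \tag{4}$$

To prove (3) it suffices to consider tame $\gamma$. Then $\Phi_{xx}(q,x)\ge1/8$ on a fixed neighbourhood of $x=0$. For small $a$, the minimum of $\Phi(q,x)-ax$ is therefore attained at some $|x|\le8|a|$. By Taylor's formula this minimum is at least

$$\Phi(q,0)-\frac{a^2}{2\chi(q)}-C|a|^3 .$$

So $T(m,\gamma)\ge\tau_\gamma(q)-C\|m\|_\infty q$, and (4) gives (3).

A minimizing sequence for $\mathcal P$ is eventually tame. Along it, (2) and (4) give

$$\chi(0)+\frac1{\chi(0)}-2\le\frac{2(\mathcal P(\gamma)-P)}q+Cq\qquad(0<q\le q_0).$$

This forces $\chi(0)\to1$. ∎

## 3. Spin games in a weak field

As in [1], the minimizer may also have a temperature. Its natural scale is $g^2$. For $0<b<\infty$ the outcome of the game is

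$$M_N(g)=-\frac{g^2}{bN}\log\Big(2^{-N}\sum_{h\in\Sigma}e^{-bNF(J,gh)/g^2}\Big),$$

and for $b=\infty$ it is $\min_hF(J,gh)$. The game displayed in Sec. 1 is the case $\beta=b=\infty$, up to the negligible diagonal of $J$. Define

$$\mathcal If=-\frac2{bN}\log\Big(2^{-N}\sum_{h\in\Sigma} e^{-bNf(h)/2}\Big),$$

with $\mathcal If=\min f$ for $b=\infty$. Then

$$\Delta_N(g):=\frac2{g^2}\big(\mathbb EM_N(g)-P\big)=\mathbb E\,\mathcal I\Big[\frac2{g^2}\big(F(J,gh)-P\big)\Big].$$

The functional $\mathcal I$ is monotone, concave and 1-Lipschitz in the supremum norm. It also satisfies

$$\mathcal I\Big(\min_{j\le n}f_j\Big)\ge\min_{j\le n}\mathcal If_j-\frac{2\log n}{bN},\qquad \mathcal I(f/\theta)\le\frac{\mathcal If}\theta\quad(0<\theta<1). \tag{5}$$

For $z>2$ put $d=(z-2)/2$ and $\Omega=\{\|J\|\le2+d\}$. The complement of $\Omega$ has exponentially small probability. Let $G=G_z(J)$ be the resolvent $(z-J)^{-1}$, computed after truncating the eigenvalues of $J$ to $[-2-d,2+d]$. It is bounded, Lipschitz in the Hilbert–Schmidt norm, and equal to the true resolvent on $\Omega$. Set

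$$\kappa_N(z)=\mathbb E\,\mathcal I[h\cdot Gh],\qquad \underline\kappa_b=\sup_{z>2}\liminf_N\kappa_N(z),\qquad \overline\kappa_b=\sup_{z>2}\limsup_N\kappa_N(z).$$

Both suprema are monotone limits as $z\downarrow2$. They are at most $1$, because $\kappa_N(z)\le N^{-1}\mathbb E\operatorname{tr}G$.

**Theorem 1.** *Let $1<\beta\le\infty$ and $0<b\le\infty$. As $g\downarrow0$,*

$$\liminf_N\mathbb EM_N(g)=P+\tfrac12\underline\kappa_b\,g^2+o(g^2),\qquad \limsup_N\mathbb EM_N(g)=P+\tfrac12\overline\kappa_b\,g^2+o(g^2).$$

*In particular, the coefficients do not depend on $\beta$.*

By concentration, $M_N-\mathbb EM_N\to0$ in probability. The preprint [5] proves that the free energy of an Ising model converges at every temperature if its coupling matrix has Haar eigenvectors, a compactly supported limiting spectrum and no outliers. Applied to $-G$, it gives $\underline\kappa_b=\overline\kappa_b$. This includes $b=\infty$, since $0\le\mathcal If-\min f\le(2\log2)/b$. We make no other use of [5].

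We begin with the maximizer, whose natural reply to $h$ is the magnetization $m=gGh$. The minimizer can make a few coordinates of $Gh$ very large, and then this reply is unavailable. We must show that nothing is gained in this way.

**Proposition 1.** *For $z>2$ and $\eta>0$ there is $g_0>0$ such that*

$$\liminf_N\,[\Delta_N(g)-\kappa_N(z)]\ge-\eta\qquad(0<g\le g_0).$$

*Proof.* The mean $\bar s$ of a tuple in $B_n(m,\delta)$ satisfies $|\bar s-m|^2\le1/n+3\delta$. Hence (B) gives

$$F(J,gh)\ge H(m)+g\,h\cdot m+T(m)-o(1)$$

in probability, uniformly in $h$ and $m$. Put

$$Q_h(u)=2h\cdot u-u\cdot(z-J)u .$$

Fix $L$ and apply (3) to $m=gu$. For $g$ small in terms of $L$ and $z$, we get

$$\frac2{g^2}\big(F(J,gh)-P\big)\ge\max_{\|u\|_\infty\le L}Q_h(u)-o(1). \tag{6}$$

Let $D=2/d$ and $\alpha=D^2/L^2$, with $L$ so large that $\alpha<1/2$. For $S\subset\{1,\dots,N\}$ define

$$V_S(h)=\max\{Q_h(v):\ v_S=0,\ |v|\le D\},\qquad I_S=\mathcal IV_S .$$

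On $\Omega$ the function $Q_h$ is concave, and $Q_h(v)\ge0$ implies $|v|\le D$. The norm constraint is therefore redundant there, and $V_\emptyset(h)=h\cdot Gh$. In all cases $0\le V_S\le2D+D^2\|J\|$, so $\Omega^c$ contributes $o(1)$ to the expectations below.

On $\Omega$, let $u$ attain the maximum in (6), and let $S=\{i:|u_i|=L\}$. Then $|S|\le\alpha N$. The vector $p=h-(z-J)u$ vanishes off $S$, and $p_iu_i\ge0$ on $S$. If $v_S=0$, concavity gives

$$Q_h(v)\le Q_h(u)+2p\cdot(v-u)\le Q_h(u).$$

So the maximum in (6) is at least $\min_{|S|\le\alpha N}V_S(h)$.

There are at most $e^{N\mathsf h(\alpha)}$ such sets, where $\mathsf h$ is the binary entropy. Each $I_S$ is $D^2$-Lipschitz in $J$. By (5) and the subgaussian maximal inequality,

$$\Delta_N(g)\ge\min_{|S|\le\alpha N}\mathbb EI_S-2D^2\sqrt{\mathsf h(\alpha)}-\frac{2\mathsf h(\alpha)}b-o(1). \tag{7}$$

Now fix a deterministic $S$ with $|S|\le\alpha N$. Choose a maximizer $v=v(h)$ for $V_S(h)$ as a function of the minor $J_{S^cS^c}$. Let $p(h)$ have coordinates $h_i+(Jv)_i$ on $S$ and zero elsewhere. On $\Omega$ we have $p(h)=h-(z-J)v$, whence

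$$h\cdot Gh=V_S(h)+p\cdot Gp\le V_S(h)+|p|^2/d .$$

By concavity of $\mathcal I$, it follows that $I_\emptyset\le I_S+\langle|p|^2\rangle/d$ on $\Omega$. Here $\langle\cdot\rangle$ is the Gibbs average over $h$ for $V_S$, or evaluation at a minimizer if $b=\infty$.

This average depends only on the minor. Given the minor, $(Jv)_i$ is centered with variance $|v|^2\le D^2$ for each $i\in S$. Therefore

$$\mathbb EI_S\ge\kappa_N(z)-\alpha(1+D^2)/d-o(1),$$

uniformly in $S$. Insert this in (7) and choose $L$ large. ∎

We turn to the minimizer. Fix $0<\theta<1$ and put $\epsilon=1-\theta^2$. Let $J^0,W^1,W^2,\dots$ be independent GOE matrices, and set

$$J^a=\theta J^0+\sqrt\epsilon\,W^a\qquad(a\ge1).$$

Let $H^a$ be the Hamiltonian of $J^a$. For $m\in[-1,1]^N$ define

$$X_k(m)=\{x\in\Sigma-m:\ |x\cdot m|\le1/k\},\qquad Y^a(x)=H^a(x)+\sqrt\epsilon\;x\cdot W^am .$$

**Lemma 3.** *There is $C_1=C_1(\beta)$ with the following property. Given $\eta>0$, for all large $k$, all $N$, and all $m$ with $q=|m|^2\le1/4$ and $X_k(m)\ne\emptyset$,*

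$$\mathbb E\,\mathcal S_{X_k(m)}Y^1\le P-\tfrac12(1+\theta^2)q+C_1q^2+\eta .$$

*Proof.* We prove the bound with a fixed multiple of $\eta$, which suffices. Take $\gamma$ from Lemma 2 and put $\Gamma=\int_q^1\gamma$. If $\beta<\infty$, let $B=\beta$. Otherwise choose $B\ge\max\gamma$ with $(\log2)/B\le\eta$. Then $\mathcal S\le\mathcal S^B$, and using $B$ in the terminal condition of (1) changes $\Phi$ by at most $\eta$.

For $x,x'\in X_k(m)$ we have $\big||x|^2-(1-q)\big|\le2/k$ and

$$N\,\mathbb E\,Y^1(x)Y^1(x')=\tfrac12(x\cdot x')^2+\epsilon q\,x\cdot x'+\epsilon(m\cdot x)(m\cdot x')+\epsilon(x\cdot x')\,m\cdot(x+x').$$

The last two terms are $O(1/k)$. By Gaussian interpolation, at a cost $O(B/k)$ we may replace $Y^1(x)$ by $H(x)+\sqrt{\epsilon q}\,Z\cdot x$, where $Z$ is an independent standard Gaussian vector. At a further cost $(1+\Gamma)/k$ we may replace it by

$$H(x)+y\cdot x,\qquad y=(1+\Gamma)m+\sqrt{\epsilon q}\,Z .$$

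Given $y$, Guerra's bound [19] reads

$$\mathbb E\,\mathcal S^B_{X_k(m)}[H(x)+y\cdot x]\le\frac1N\sum_i\Psi_i(q,y_i)-\frac12\int_q^1(t-q)\gamma\,dt+\frac B{k^2}, \tag{8}$$

where $\Psi_i$ solves the equation in (1) with terminal value $B^{-1}\log2\cosh By-m_iy$.

For completeness we recall why it applies to these shifted spins. Take a Ruelle cascade with parameters $\gamma(t)/B$ and overlaps $\omega=t-q\in[0,1-q]$, as in [20, Chapters 2 and 3]. Let $\zeta_i$ and $\zeta$ be independent Gaussian fields on it, with covariances $\omega$ and $\omega^2/2$. The covariance of $NH(x)+\sqrt N\zeta$ exceeds that of $\sum_i\zeta_ix_i$ by $\frac N2(x\cdot x'-\omega)^2$. This excess is nonnegative, and on the diagonal it is at most $2N/k^2$. Interpolating between the two fields, dropping the constraint on $x$ and evaluating the cascade gives (8).

Direct substitution in (1) shows that, up to the error $\eta$ noted above,

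$$\Psi_i(q,y)=\Phi(q,y-m_i\Gamma)-m_iy+\tfrac12m_i^2\Gamma .$$

After averaging (8) over $Z$, the terms containing $\Gamma$ cancel. Apart from the errors already listed, what remains is

$$\frac1N\sum_i\mathbb E\,\Phi\big(q,m_i+\sqrt{\epsilon q}\,Z_i\big)-q-\frac12\int_q^1t\gamma\,dt .$$

By Lemma 1 this is at most

$$\mathcal P(\gamma)-\tfrac12\chi(0)q+\tfrac12\chi(0)(1+\epsilon)q-q+C_1q^2 .$$

Finally, use $\mathcal P(\gamma)\le P+\eta$, $|\chi(0)-1|\le\eta$ and $1-\epsilon/2=(1+\theta^2)/2$, and take $k$ large. ∎

**Proposition 2.** *Let $2<z<\theta+1/\theta$. There is $g_0>0$ such that, for $0<g\le g_0$ and $\eta>0$, there is $K$ for which w.h.p.*

$$\min_{1\le a\le K}F(J^a,gh)\le P+\frac{g^2}{2\theta}\,h\cdot G_z(J^0)h+4\eta\qquad\text{for all }h\in\Sigma .$$

*Proof.* Choose $\rho\in(0,1/8]$ with $1+\theta^2-4C_1\rho\ge\theta z$. Take $c$ from (D) for this $\rho$ and correlation $\theta^2$, and put $g_0=c/4$. Note that $g_0$ does not depend on $\eta$.

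Choose $k\ge1/\rho$ so large that Lemma 3 applies and

$$k\eta^2>9\log(k+1),\qquad \frac{\log(k+1)}{\beta k}\le\eta .$$

Call a $k$-tuple of configurations *regular* if all its pairwise overlaps lie in one subinterval of $[-\rho,\rho]$ of length at most $1/k$. By Ramsey's theorem there is $K$ such that every $K$-tuple contains either a pair with $|s^a\cdot s^{a'}|>\rho$ or a regular $k$-tuple.

*Step 1: regular tuples.* Let $\mathcal R(m)$ be the set of regular $k$-tuples whose mean is exactly $m$. It is nonempty for at most $(k+1)^N$ vectors $m$, and these satisfy $q=|m|^2\le\rho+1/k\le2\rho$.

For a tuple in $\mathcal R(m)$ put $x^a=s^a-m$. The numbers $s^a\cdot m$ differ from each other by at most $1/k$ and have mean $q$. Hence $x^a\in X_k(m)$.

The Gram matrix of the $s^a$ has the form $(1-t)I+t\mathbf 1\mathbf 1^T+E$, where $|t|\le1$ and all entries of $E$ are at most $1/k$ in absolute value. Centering removes the term $t\mathbf 1\mathbf 1^T$. So the Gram matrix of the $x^a$ has norm at most $3$, and

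$$\sum_{a,a'}(x^a\cdot x^{a'})^2\le9k. \tag{9}$$

Since $\sum_ax^a=0$, we have the two identities

$$\begin{aligned}\sum_{a=1}^k\big[H^a(s^a)-\theta H^0(m)\big]&=\sum_aY^a(x^a)+\frac{\sqrt\epsilon}2\sum_am\cdot W^am\\&=\theta\sum_aH^0(x^a)+\frac{\sqrt\epsilon}2\sum_as^a\cdot W^as^a .\end{aligned}$$

Let $U(m)$ be $k^{-1}\mathcal S_{\mathcal R(m)}$ of this expression. The first identity gives $\mathbb EU(m)\le\mathbb E\,\mathcal S_{X_k(m)}Y^1$. By the second identity and (9), the expression has variance at most $9k/(2N)$. Hence

$$\mathbb P\big(U(m)>\mathbb EU(m)+\eta\big)\le e^{-Nk\eta^2/9}.$$

A union bound and Lemma 3 show that w.h.p., for all these $m$,

$$U(m)\le P-\tfrac12\theta z|m|^2+2\eta .$$

Splitting the regular tuples according to their mean, we obtain w.h.p., for every $h$,

$$\begin{aligned}\frac1k\,\mathcal S_{\rm regular}\sum_{a=1}^k\big[H^a(s^a)+g\,h\cdot s^a\big]&\le P+3\eta+\max_m\Big[g\,h\cdot m-\frac\theta2\,m\cdot(z-J^0)m\Big]\\&\le P+3\eta+\frac{g^2}{2\theta}\,h\cdot G_z(J^0)h .\end{aligned}\tag{10}$$

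The same holds for every $k$-element set of indices in $\{1,\dots,K\}$.

*Step 2: all tuples.* We have

$$\sum_{a=1}^KF(J^a,gh)=\mathcal S_{\Sigma^K}\sum_{a=1}^K\big[H^a(s^a)+g\,h\cdot s^a\big].$$

Cover $\Sigma^K$ by classes of two kinds. In the first kind, a specified pair has overlap exceeding $\rho$ in absolute value. In the second kind, a specified $k$-tuple is regular. The number of classes does not depend on $N$, so one of them attains the right side up to $O(1/N)$. Within each class the unconstrained replicas factor out.

By (D) and $F(J^a,gh)\ge F(J^a,0)$, w.h.p. every class of the first kind falls short by at least $c-2g\ge c/2$, for all $h$. The dominant class is therefore of the second kind. For its index set, the mean of the $F(J^a,gh)$ is bounded by (10) up to $O(1/N)$. ∎

*Proof of Theorem 1.* Subtract $P$ in Proposition 2, multiply by $2/g^2$, apply $\mathcal I$ and use (5). Each $J^a$ is GOE, and all the resulting quantities concentrate about their means. Since $\eta$ is arbitrary at fixed $g$,

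$$\limsup_N\,[\Delta_N(g)-\kappa_N(z)/\theta]\le0\qquad(0<g\le g_0).$$

So $\liminf_N\Delta_N(g)\le\underline\kappa_b/\theta$ and $\limsup_N\Delta_N(g)\le\overline\kappa_b/\theta$ for all small $g$. Let $g\downarrow0$ and then $\theta\uparrow1$. Proposition 1 gives the opposite inequalities. ∎

The proof provides a strategy. Given $J$, the minimizer draws $J^0=\theta J+\sqrt\epsilon\,W$, with $W$ an independent GOE matrix, and chooses $h$ as a function of $J^0$ alone. The pair $(J^0,J)$ has the law of $(J^0,J^1)$. Given $J^0$, the variables $F(J^a,gh)$ are identically distributed with variance $O(1/N)$. Hence Proposition 2 yields, for $g\le g_0$,

$$F(J,gh)\le P+\frac{g^2}{2\theta}\,h\cdot G_z(J^0)h+o(1)\quad\text{in probability.} \tag{11}$$

## 4. The resolvent model

It remains to evaluate the constants.

**Theorem 2.** *For an optimal minimizer,*

$$\frac5{16}\le\underline\kappa_\infty\le\overline\kappa_\infty\le\frac{23}{24}-\frac89\log2=0.3422\ldots$$

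*For $0<b<2$, write $b=w(w-1)^2$ with $1<w<2$. Then*

$$\underline\kappa_b=\overline\kappa_b=\frac{\frac12(w-1)(3w-5)+\log w}{w(w-1)^2}. \tag{12}$$

*Proof.* The eigenvectors of $G$ are Haar distributed. Its limiting spectral law $\nu$ is that of $1/(z-\lambda)$, where $\lambda$ is semicircular on $[-2,2]$.

For $x\ge0$ let $w_z(x)$ be the largest root of

$$x=w(w^2-zw+1),$$

and put $r_z(x)=1/w_z(x)$. The cubic is increasing and convex beyond its largest zero. So $r_z$ is decreasing, convex, analytic on $(0,\infty)$ and at most $1$. It increases to $r_2$ as $z\downarrow2$.

The $R$-transform of $\nu$ satisfies $R(-x)=r_z(x)$. To check this, take $y<0$ and put $p=-1/y$. Let $u\in(0,1)$ solve $u+1/u=z+p$. The Stieltjes transform of the semicircle law gives

$$x:=\int\frac{\nu(dt)}{t-y}=p(1-pu).$$

With $w=z-u=1/u-p$, one finds $x=w(w^2-zw+1)$ and $y=1/w-1/x$, as claimed. By analytic continuation the relation $y=r_z(x)-1/x$ holds up to the lower edge $y=1/(z+2)$, where $x=(z+1)(z+2)>12$.

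*The lower bound.* On $\Omega$ the matrix $A=G-1/(2z)$ has the positive eigenvalues

$$\frac{z+\lambda_i}{2z(z-\lambda_i)} .$$

By symmetry of the semicircle law, $N^{-1}\log\det A\to-\log2z$. For $e$ uniform on the sphere $|e|=1$, the volume formula for an ellipsoid gives $\mathbb E(e\cdot Ae)^{-N/2}=(\det A)^{-1/2}$. Given the spectrum, Markov's inequality therefore yields

$$\mathbb P\Big(\min_hh\cdot Ah\le t\Big)\le2^N(2zt)^{N/2}e^{o(N)}.$$

This tends to zero when $t<1/(8z)$. So $\liminf_N\kappa_N(z)\ge5/(8z)$, and we let $z\downarrow2$.

*The upper bound.* A principal minor of $G$ of size $\alpha N$ has a limiting spectral law $\nu_\alpha$ with $R$-transform $R(\alpha\,\cdot)$. This is free compression [21, Lecture 14]. Thus $x=\alpha\int(t-y)^{-1}\nu_\alpha(dt)$ satisfies

$$y=r_z(x)-\alpha/x$$

for very negative $y$. By analyticity the identity holds for all $y$ below the support. Hence

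$$\inf\operatorname{supp}\nu_\alpha\le\ell(\alpha):=\sup_{x>0}\Big[r_2(x)-\frac\alpha x\Big].$$

Substituting $x=w(w-1)^2$ and differentiating gives

$$\ell(\alpha)=\frac2{3w-1},\qquad\text{where }\alpha=\frac{(w-1)^3}{3w-1},\quad1<w\le3 .$$

In particular, $\ell$ is positive, continuous and decreasing.

For Lipschitz $\varphi$, the statistic $N^{-1}\operatorname{tr}\varphi(G_{SS})$ is $O(N^{-1/2})$-Lipschitz in $J$. Its deviations of fixed size have probability $e^{-cN^2}$, so we may take a union bound over all sets $S$. Fix $\eta>0$. Using a finite grid of values of $\alpha$ and interlacing, we find that w.h.p. the third smallest eigenvalue of $G_{SS}$ is at most $\ell(|S|/N)+\eta$, for all $S$ with $|S|\ge\eta N$.

We now walk outward in the cube by orthogonal steps, in the manner of Subag's algorithm on the sphere [22]. Start at $x=0$. While $|x|^2\le1-\eta$, let $S=\{i:|x_i|<1\}$, so that $|S|/N\ge1-|x|^2$. In the span of the three lowest eigenvectors of $G_{SS}$, choose a nonzero vector orthogonal to both $x$ and $Gx$. Move along it until another coordinate reaches $\pm1$.

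In each step, the increase of $x\cdot Gx$ is at most $\ell(1-|x|^2)+\eta$ times the increase of $|x|^2$, with $\ell$ evaluated at the start of the step. Since $q\mapsto\ell(1-q)$ is increasing, the final point satisfies $x\cdot Gx\le\int_0^1\ell+\eta$.

A nearest vertex $h$ has $|h-x|^2\le1-|x|^2<\eta$, so rounding costs at most $2\|G\|\sqrt\eta$. Letting $\eta\downarrow0$ at fixed $z$, we get

$$\overline\kappa_\infty\le\int_0^1\ell(\alpha)\,d\alpha=\int_1^3\frac{12w(w-1)^2}{(3w-1)^3}\,dw=\frac{23}{24}-\frac89\log2 .$$

*The closed formula.* Put $\psi(x)=\frac12\int_0^xr_z$, and let $e_1,e_2$ be a Haar distributed orthonormal pair. The asymptotics of spherical integrals [23, 24] give, conditionally on the spectrum,

$$\frac1N\log\mathbb E\exp\Big(-\frac N2\sum_{j=1}^2x_j\,e_j\cdot Ge_j\Big)\to-\psi(x_1)-\psi(x_2)$$

for nonnegative $x_1,x_2$ below the edge value $(z+1)(z+2)$. By equicontinuity the convergence is uniform on $[0,4]^2$.

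Let $Z=2^{-N}\sum_he^{-bNh\cdot Gh/2}$. Its conditional mean is $e^{-N\psi(b)+o(N)}$. A pair $h,h'$ with overlap $\rho$ contributes to $Z^2$ a spherical integral with $x_{1,2}=b(1\pm\rho)$. The fraction of such pairs is at most $e^{-N\rho^2/2}$. Therefore

$$\frac1N\log\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\max_{0\le\rho\le1}\Big[2\psi(b)-\psi(b+b\rho)-\psi(b-b\rho)-\frac{\rho^2}2\Big]+o(1).$$

The bracket vanishes at $\rho=0$. By convexity of $r_z$, its derivative is

$$\frac b2\big[r_z(b-b\rho)-r_z(b+b\rho)\big]-\rho\le\rho\,\big[b\,(1-r_z(b))-1\big].$$

As $z\downarrow2$ we have $b(1-r_z(b))\to(w-1)^3<1$. So the maximum is zero for $z$ close to $2$.

The Paley–Zygmund inequality now shows that $Z$ exceeds half its conditional mean with probability $e^{-o(N)}$. Together with Markov's inequality and Gaussian concentration of $N^{-1}\log Z$, this gives $\kappa_N(z)\to2\psi(b)/b$. Letting $z\downarrow2$,

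$$\underline\kappa_b=\overline\kappa_b=\frac1b\int_0^br_2=\frac1b\int_1^w\frac{(v-1)(3v-1)}v\,dv,$$

which is (12). ∎

## 5. Discussion

The proof of Theorem 1 also applies when the minimizer has only one deterministic field to choose from. The coefficient is then the semicircular mean of $1/(2-\lambda)$, which is $1$. This recovers the familiar plateau of the susceptibility. For small $g>0$, the outcome of Varga's game therefore lies strictly between his two bounds, and an optimal adversary removes between 65% and 69% of the susceptibility.

Most of this effect is easy to achieve. By (11), the walk of Sec. 4 applied to noisy couplings guarantees a coefficient arbitrarily close to $0.3422\ldots$, for sufficiently weak noise and field. It uses at most $N$ matrix diagonalizations. Even a very hot minimizer has a marked effect, since (12) gives $\kappa_b=1-\frac23\sqrt b+O(b)$.

The added noise matters, because the quadratic bound (11) fails for arbitrary fields depending on $J$. For example, at $\beta=\infty$ a field pointing along a maximizer of $H$ gains $g$ rather than $O(g^2)$.

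We have not determined the outcome at fixed $g$, the rate of the $o(g^2)$ term, or the exact value of $\kappa_\infty$.

## References

1. P. Varga, *Minimax games, spin glasses and the polynomial-time hierarchy of complexity classes*, arXiv:cond-mat/9604030.
2. V. Dotsenko, S. Franz, M. Mézard, *Partial annealing and overfrustration in disordered systems*, J. Phys. A 27 (1994).
3. M. Castellana, L. Zdeborová, *Adversarial satisfiability problem*, arXiv:1011.1273.
4. Y. Ichikawa, *Thermal min-max games: unifying bounded rationality and typical-case equilibrium*, arXiv:2602.14858.
5. OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprint (2026), github.com/openai/math.
6. H. Sompolinsky, *Staggered-magnetization approach to spin-glasses*, Phys. Rev. B 23 (1981).
7. A. El Alaoui, J. Gaitonde, *Bounds on the covariance matrix of the Sherrington–Kirkpatrick model*, arXiv:2212.02445.
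8. C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau, *The two point function of the SK model without external field at high temperature*, Probab. Math. Phys. 5 (2024).
9. W.-K. Chen, D. Panchenko, E. Subag, *The generalized TAP free energy II*, arXiv:1903.01030.
10. P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.
11. H.-B. Chen, *FRSB in the SK spin glass: convergence to full-interval support at zero temperature*, arXiv:2607.18032.
12. S. Chatterjee, *Disorder chaos and multiple valleys in spin glasses*, arXiv:0907.3381.
13. E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.
14. D. Gamarnik, E. C. Kızıldağ, *Algorithmic obstructions in the random number partitioning problem*, Ann. Appl. Probab. 33 (2023).
15. M. Talagrand, *The Parisi formula*, Ann. of Math. 163 (2006).
16. A. Auffinger, W.-K. Chen, *Parisi formula for the ground state energy in the mixed p-spin model*, Ann. Probab. 45 (2017).
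17. W.-K. Chen, *Variational representations for the Parisi functional and the two-dimensional Guerra–Talagrand bound*, arXiv:1501.06635.
18. W.-K. Chen, M. Handschy, G. Lerman, *On the energy landscape of the mixed even p-spin model*, arXiv:1609.04368.
19. F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Comm. Math. Phys. 233 (2003).
20. D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.
21. A. Nica, R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press, 2006.
22. E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math. 74 (2021).
23. A. Guionnet, M. Maïda, *A Fourier view on the R-transform and related asymptotics of spherical integrals*, J. Funct. Anal. 222 (2005).
24. A. Guionnet, J. Husson, *Asymptotics of k dimensional spherical integrals and applications*, ALEA 19 (2022).
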